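# SEMIREFLEXIVITY AND THE SOLVABILITY OF GENERALIZED VECTOR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Lee, Lee and Kim proved an existence theorem for η-pseudomonotone, V-hemicontinuous vector variational-like inequalities on bounded closed convex subsets of a semireflexive locally convex space. We show that their theorem remains true, with its other hypotheses unchanged, in every uncountable Σ-product of nonzero separable reflexive Banach spaces. These spaces are not semireflexive, and no compactness or coercivity condition is added. We then give limits to such extensions. The theorem fails, already for a scalar monotone operator, in every space without Šmulian's nested intersection property and in every nonsemireflexive space whose strong dual is a Banach space. In particular, semireflexivity cannot be replaced by relative weak compactness of the bounded sets up to any prescribed cardinality.

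## 1. INTRODUCTION AND PRELIMINARIES

Vector variational inequalities go back to Giannessi [7]. Ansari [1] studied their variational-like form for multifunctions in reflexive Banach spaces, and Lee, Lee and Kim [12] obtained an existence theorem in semireflexive locally convex spaces. Many existence theorems have followed; see for example [6, 10, 11]. In those known to us, the domain is compact in a suitable topology, or a coercivity condition reduces the problem to a compact set.

Semireflexivity means exactly that all bounded closed convex sets are weakly compact [14, IV.5.5]. Our purpose is to find out how much of this hypothesis the theorem of [12] needs.

All vector spaces are real, and all locally convex spaces are Hausdorff. Let $X$ and $Y$ be locally convex spaces, and give the space $L(X,Y)$ of continuous linear operators the topology of bounded convergence. For $D\subset X$, $T:D\to 2^{L(X,Y)}$, $\eta:D\times D\to X$ and cones $C(x)\subset Y$, the problem is the following.

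**(GVVLI)** Find $x\in D$ such that every $y\in D$ admits an $s\in T(x)$ with
$$\langle s,\eta(y,x)\rangle\notin-\operatorname{Int}C(x).$$

*Special Case.* For $Y=\mathbb R$, $C(x)=[0,\infty)$, $\eta(y,x)=y-x$ and single-valued $T$, we obtain the classical problem

**(VI)** Find $x\in D$ such that $\langle T(x),y-x\rangle\ge0$ for all $y\in D$.

*Assumption (H)*

1. $D$ is nonempty, bounded, closed and convex.
2. Each $C(x)$ is a convex cone different from $Y$, and $\bigcap_{x\in D}C(x)$ has nonempty interior. The graph of $W(x)=Y\setminus(-\operatorname{Int}C(x))$ is closed for the weak topologies.
3. $\eta$ is affine in its first variable and weak-to-weak continuous in its second. For each $y\in D$, the set $\eta(\{y\}\times D)$ is bounded and $\eta(y,y)=0$.
4. $T$ has nonempty compact values.
5. $T$ is η-pseudomonotone: if $\langle s,\eta(y,x)\rangle\in W(x)$ for some $s\in T(x)$, then $\langle t,\eta(y,x)\rangle\in W(x)$ for some $t\in T(y)$.
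6. If $x,y\in D$ and an open set $V\subset Y$ contains $\langle T(x),\eta(y,x)\rangle$, then it contains $\langle T(x+\alpha(y-x)),\eta(y,x)\rangle$ for all small $\alpha>0$.

In [12], $T$ is defined on all of $X$ and is *V-hemicontinuous*: every selection $t_\alpha\in T(x+\alpha y)$ converges pointwise to an element of $T(x)$ as $\alpha\to0^+$. This implies (6). Our existence theorem uses only (6), and our counterexamples to solvability are V-hemicontinuous on all of $X$.

*Definition 1.1* — The space $X$ has *property (E)* if (GVVLI) is solvable whenever $Y,D,C,\eta,T$ satisfy (H). It has *property (S)*, after Šmulian [16], if every decreasing sequence of nonempty bounded closed convex subsets of $X$ has a common point.

**Theorem 1.1** ([12, Theorem 2.3], whose proof needs only (6)) — Every semireflexive locally convex space has property (E).

For quasi-complete spaces, the converse follows from James's theorem [8] by taking $T$ constant. In Section 2 we show that the converse is false in general. In Section 3 we show that (S) is necessary for (E) but not sufficient. Thus
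$$\text{semireflexive}\ \Longrightarrow\ (\mathrm E)\ \Longrightarrow\ (\mathrm S),$$
and neither implication can be reversed. We also show that the KKM step in the proof of Theorem 1.1 is valid only in semireflexive spaces.

The closest earlier result we know is the example of Dobrowolski and Marciszewski [4] of a noncompact convex set with the fixed point property for continuous maps. Our operators are continuous only along segments, so they are not determined by their values on a dense set. This is the main difficulty in Section 2.

For $x,y\in D$, put
$$Q(x)=\{y\in D:\langle s,\eta(y,x)\rangle\in-\operatorname{Int}C(x)\text{ for all }s\in T(x)\},$$
$$U(y)=\{x\in D:\langle t,\eta(y,x)\rangle\in-\operatorname{Int}C(x)\text{ for all }t\in T(y)\}.$$
Then $x$ solves (GVVLI) if and only if $Q(x)=\emptyset$. The next lemma is contained in the argument of [12], and its last part is Minty's device [13].

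**Lemma 1.1** — Under (H), the following hold.

(a) $Q(x)$ is convex and $x\notin Q(x)$.

(b) $U(y)$ is weakly open in $D$, and $x\in U(y)$ implies $y\in Q(x)$.

(c) If $y\in Q(x)$, then $x\in U(x+\alpha(y-x))$ for all small $\alpha>0$.

PROOF : Part (a) holds because $\eta(\cdot,x)$ is affine, $\eta(x,x)=0$ and $0\notin\operatorname{Int}C(x)$.

The implication in (b) is the contrapositive of (5). Let a net $x_\nu\in D\setminus U(y)$ converge weakly to $x\in D$. Choose $t_\nu\in T(y)$ with $\langle t_\nu,\eta(y,x_\nu)\rangle\in W(x_\nu)$. Along a subnet, $t_\nu$ converges to some $t\in T(y)$ uniformly on the bounded set $\eta(\{y\}\times D)$. Hence $\langle t_\nu,\eta(y,x_\nu)\rangle\to\langle t,\eta(y,x)\rangle$ weakly, and (2) gives $x\notin U(y)$.

Part (c) follows from (6), since $\eta(x+\alpha(y-x),x)=\alpha\,\eta(y,x)$. ∎

By (a) and (b), the sets $D\setminus U(y)$ are weakly closed and form a KKM family: the convex hull of $y_1,\dots,y_m$ is covered by the sets $D\setminus U(y_j)$. If $D$ is weakly compact, they therefore have a common point, which is a solution by (c). This is the proof of Theorem 1.1.

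## 2. EXISTENCE THEOREM

Let $I$ be an uncountable set and let $E_i$, $i\in I$, be nonzero separable reflexive Banach spaces, for instance $E_i=\mathbb R$. Their *Σ-product* (Corson [3]) is
$$X=\Big\{x\in\prod_{i\in I}E_i:\ \operatorname{supp}x=\{i:x_i\ne0\}\text{ is countable}\Big\},$$
with the product topology. Its weak topology is that of coordinatewise weak convergence.

The space $X$ is sequentially complete, but it is not semireflexive. Indeed, fix unit vectors $e_i\in E_i$. The sums $\sum_{i\in F}e_i$, indexed by the finite sets $F\subset I$, form a bounded net with no weak cluster point in $X$.

Throughout this section, $X$ is this space, (H) is assumed, and subsets of $D$ carry the weak topology. Put
$$b_i=1+\sup_{x\in D}\|x_i\|<\infty .$$
For $A\subset I$, let $r_A$ be the projection that replaces the coordinates outside $A$ by zero, and let
$$K_A=\{x\in D:\operatorname{supp}x\subset A\}.$$
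If $A$ is countable, then $K_A$ is a closed subset of a countable product of weakly compact metrizable balls. So $K_A$ is convex, compact and metrizable.

The first lemma and part (a) of the second are standard for Σ-products; see [3, 9].

**Lemma 2.1** — Every weak-to-weak continuous map $g:D\to E_i$ depends on only countably many coordinates.

PROOF : Countably many functionals separate the points of $E_i$, so we may take $g$ real-valued. It suffices to find, for each $\varepsilon>0$, a countable $S\subset I$ such that $|g(x)-g(x')|\le\varepsilon$ whenever $x,x'\in D$ agree on $S$.

Suppose there is no such set. Then we can choose countable sets $S_1\subset S_2\subset\cdots$ and points $x^m,x'^m\in K_{S_{m+1}}$ that agree on $S_m$ and satisfy $|g(x^m)-g(x'^m)|>\varepsilon$. In the compact metrizable set $K_{\bigcup S_m}$, a subsequence of $(x^m)$ converges. The corresponding subsequence of $(x'^m)$ has the same limit, which contradicts the continuity of $g$. ∎

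**Lemma 2.2** — Every countable subset of $I$ is contained in a countable set $A$ such that

(a) $r_A(D)\subset D$;

(b) $\operatorname{supp}\eta(y,x)\subset A$ for all $x,y\in K_A$;

(c) $r_A\,\eta(r_Ax,x)=0$ for all $x\in D$.

We call such a set $A$ *admissible*.

PROOF : Let $S_1$ be the given set, and write $\eta_i$ for the coordinates of $\eta$. Using Lemma 2.1, choose increasing sequences of countable sets $S_m\subset I$ and $D_m\subset D$ such that:

- $r_{S_m}(D_m)$ is weakly dense in $r_{S_m}(D)$;
- $S_{m+1}$ contains $\operatorname{supp}y$ and $\operatorname{supp}\eta(y,x)$ for all $x,y\in D_m$;
- for $y\in D_m$ and $i\in S_m$, the map $\eta_i(y,\cdot)$ depends only on the coordinates in $S_{m+1}$.

Put $A=\bigcup S_m$ and $D_\infty=\bigcup D_m\subset K_A$. For $x\in D$, every basic weak neighbourhood of $r_Ax$ meets $D_\infty$. Since $D$ is weakly closed, (a) holds. Moreover, $D_\infty$ is dense in $K_A$.

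Although $\eta$ need not be continuous in its first variable, it has the following substitute property. Let $0<\alpha<1$ and $z=(1-\alpha)x+\alpha y$. From $\eta(z,z)=0$ we get
$$\eta\big(y,(1-\alpha)x+\alpha y\big)=-\frac{1-\alpha}{\alpha}\,\eta\big(x,(1-\alpha)x+\alpha y\big).\tag{2.1}$$
Hence, for fixed $x$ and $\alpha$, the left side is weakly continuous in $y$.

Fix $y\in K_A$ and choose $y^m\in D_\infty$ with $y^m\to y$. For $i\notin A$, the map $\eta_i(y^m,\cdot)$ vanishes on $D_\infty$, and hence on $K_A$. So for $x\in K_A$,
$$\eta_i\big(y^m,(1-\alpha)x+\alpha y^m\big)=0.$$
Let $m\to\infty$, using (2.1), and then let $\alpha\to0$. We obtain $\eta_i(y,x)=0$, which is (b).

For $i\in A$, the map $\eta_i(y^m,\cdot)$ depends only on the coordinates in $A$. So for $x\in D$,
$$\eta_i\big(y^m,(1-\alpha)x+\alpha y^m\big)=\eta_i\big(y^m,(1-\alpha)r_Ax+\alpha y^m\big).$$
The same two limits give $\eta_i(y,x)=\eta_i(y,r_Ax)$. Taking $y=r_Ax$ proves (c). ∎

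**Lemma 2.3** — For each $x\in D$ there is a finite set $F\subset I$ such that
$$\langle s,v\rangle-\operatorname{Int}C(x)\subset-\operatorname{Int}C(x)$$
for all $s\in T(x)$ and all $v\in X$ that vanish on $F$.

PROOF : Fix $e\in\operatorname{Int}C(x)$, and let $q$ be the Minkowski functional of
$$(e-\operatorname{Int}C(x))\cap(\operatorname{Int}C(x)-e).$$
This is a continuous seminorm on $Y$. If $q(u)=0$, then $e\pm tu\in C(x)$ for all $t>0$. Hence $\pm u\in\overline{C(x)}$, and so $u-\operatorname{Int}C(x)\subset-\operatorname{Int}C(x)$.

Since $T(x)$ is compact,
$$\sigma(v)=\sup_{s\in T(x)}q(\langle s,v\rangle)$$
is a finite lower semicontinuous seminorm on $X$. Let $F$ be the set of $i$ for which $\sigma$ does not vanish identically on $E_i$.

For countable $J\subset I$, the subspace $\prod_{i\in J}E_i$ is a Fréchet space. Thus $\sigma$ is continuous on it, and so vanishes on all but finitely many of its factors. It follows that $F$ is finite.

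Now $\sigma$ vanishes on the span of the $E_i$ with $i\notin F$. By lower semicontinuity it vanishes on the closure of this span, which consists of all $v\in X$ that vanish on $F$. ∎

We can now prove the main result.

**Theorem 2.1** — Let $X$ be an uncountable Σ-product of nonzero separable reflexive Banach spaces. Then (GVVLI) is solvable under (H). Thus $X$ has property (E), although it is not semireflexive.

PROOF : Suppose that $Q(x)\neq\emptyset$ for every $x\in D$.

*Step 1: a compact set and a convex function.* We construct admissible sets $A_1\subset A_2\subset\cdots$. Write $r_n=r_{A_n}$ and $K_n=K_{A_n}$, and for $y\in D$ put
$$\rho_n(y)=\sup_{i\notin A_n}\frac{\|y_i\|}{b_i},\qquad p_n(y)=\sum_{k=1}^n2^{-k}\rho_k(y).$$

Let $A_1$ be any admissible set, and suppose that $A_1,\dots,A_n$ have been chosen. The space $K_n$ has a countable base. So for each rational $c$, the family of open sets
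$$\{U(y)\cap K_n:\ y\in D,\ p_n(y)<c\}$$
has a countable subfamily with the same union. Choose an admissible $A_{n+1}\supset A_n$ that contains the supports of the countably many points $y$ selected in this way, for all rational $c$.

Put
$$A=\bigcup_nA_n,\qquad K=K_A,\qquad K_0=\bigcup_{n\ge1}K_n,\qquad p=\sum_{k=1}^\infty2^{-k}\rho_k .$$
The set $K$ is nonempty, compact and convex. The function $p:D\to[0,1]$ is convex and weakly lower semicontinuous. We have $p\ge p_n$ on $D$ and $p=p_n$ on $K_{n+1}$. The construction therefore gives, for every real $c$:

**(I)** If $x\in K_0$, $y\in D$, $x\in U(y)$ and $p(y)<c$, then there is $y'\in K$ with $x\in U(y')$ and $p(y')<c$.

*Step 2: the points of $K\setminus K_0$.* Let $x\in K\setminus K_0$. For all $k$ and $n$ we have $\rho_k(r_nx)\le\rho_k(x)$, while $\rho_n(r_nx)=0<\rho_n(x)$. Hence
$$p(r_nx)<p(x)\quad\text{for all }n.\tag{2.2}$$
We prove the following.

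**(II)** If $x\in K\setminus K_0$ and $y\in Q(x)$, then there is $y'\in D$ with $x\in U(y')$ and $p(y')<p(x)$. If $y\in K$, we can take $y'\in K$.

By Lemma 2.2(c), the vector $\eta(r_nx,x)$ vanishes on $A_n$. It is the weak limit of $\eta(r_nx,r_mx)$ as $m\to\infty$, so by Lemma 2.2(b) it also vanishes outside $A$. Thus its support lies in $A\setminus A_n$.

Take the finite set $F$ given by Lemma 2.3 for $x$, and choose $n$ with $F\cap A\subset A_n$. Then $\eta(r_nx,x)$ vanishes on $F$. For $0<\beta<1$, put $z=(1-\beta)r_nx+\beta y$. For every $s\in T(x)$, Lemma 2.3 gives
$$\langle s,\eta(z,x)\rangle=(1-\beta)\langle s,\eta(r_nx,x)\rangle+\beta\langle s,\eta(y,x)\rangle\in-\operatorname{Int}C(x).$$
So $z\in Q(x)$. By (2.2) and the convexity of $p$, we have $p(z)<p(x)$ when $\beta$ is small. By Lemma 1.1(c), the point $y'=x+\alpha(z-x)$ has the required properties for small $\alpha>0$. This proves (II).

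*Step 3: two disjoint closed sets.* Define
$$G=\{x\in K:\text{there is no }y\in D\text{ with }x\in U(y)\text{ and }p(y)<p(x)\},$$
$$B=\{x\in K:\text{there is no }y\in K\text{ with }x\in U(y)\}.$$
Both sets are closed, because each $U(y)$ is open and $p$ is lower semicontinuous.

Since every $Q(x)$ is nonempty, (II) gives $G\subset K_0$. By Lemma 1.1(c), every point of $D$ lies in some $U(y)$, so (I) gives $B\cap K_0=\emptyset$. Hence $G$ and $B$ are disjoint, and they have disjoint open neighbourhoods $V_G$ and $V_B$ in $K$.

For each $x\in K$, we choose a point $y_x\in K$ and an open neighbourhood $V_x$ of $x$ in $K$ as follows.

- If $x\in G$, then $x\notin B$. Choose $y_x\in K$ with $x\in U(y_x)$, and put $V_x=V_G\cap U(y_x)$.
- If $x\in B$, then $x\notin K_0$. Put $y_x=r_1x$ and $V_x=V_B\cap\{p>p(y_x)\}$. This set contains $x$ by (2.2).
- If $x\notin G\cup B$, there is $y_x\in K$ with $x\in U(y_x)$ and $p(y_x)<p(x)$. For $x\in K_0$, this follows from $x\notin G$ and (I). For $x\notin K_0$, it follows from $x\notin B$, Lemma 1.1(b) and (II). Put $V_x=K\cap U(y_x)\cap\{p>p(y_x)\}$.

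*Step 4: a fixed point.* We use a partition of unity, as in Browder [2]. Choose a finite subcover $V_{x_1},\dots,V_{x_m}$ of $K$ and a continuous partition of unity $\varphi_1,\dots,\varphi_m$ subordinate to it. Write $y_j=y_{x_j}$. By Brouwer's theorem, the convex hull of $y_1,\dots,y_m$ contains a point $\bar x$ with
$$\bar x=\sum_{j\in J}\varphi_j(\bar x)\,y_j,\qquad J=\{j:\varphi_j(\bar x)>0\}.$$

If $\bar x\notin V_B$, then $\bar x\in U(y_j)$ for all $j\in J$. These $y_j$ then lie in the convex set $Q(\bar x)$, so $\bar x\in Q(\bar x)$. This contradicts Lemma 1.1(a).

If $\bar x\in V_B$, then $\bar x\notin V_G$, and so $p(y_j)<p(\bar x)$ for all $j\in J$. This contradicts the convexity of $p$. ∎

**Corollary 2.1** — Let $I$ be uncountable, and let $D$ be the noncompact set of countably supported points of $[0,1]^I$. Let $T$ assign to each $x\in D$ a finitely supported vector of $\mathbb R^I$. If $T$ is pseudomonotone and $\alpha\mapsto\langle T(x+\alpha(y-x)),y-x\rangle$ is continuous at $0^+$ for all $x,y\in D$, then (VI) is solvable.

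## 3. NONEXISTENCE THEOREMS

In this section $X$ is an arbitrary locally convex space, and $D$ always denotes a nonempty bounded closed convex subset of $X$. Let $Z$ be the algebraic dual of $X^*$, with the topology $\sigma(Z,X^*)$. It contains $X$, with its weak topology, as a subspace. By Tychonoff's theorem, bounded subsets of $X$ are relatively compact in $Z$.

*Definition 3.1* — A family of functions $g_j=f_j-c_j$, with $f_j\in X^*$ and $c_j\in\mathbb R$, is *escaping* on $D$ if the sets $\{x\in D:g_j(x)\le0\}$ have the finite intersection property but no common point.

**Lemma 3.1** — (a) If $X$ is not semireflexive, then some $D$ carries an escaping family. If the strong dual is a Banach space, we can take the $f_j$ in its unit ball and the $g_j$ uniformly bounded on $D$.

(b) If $X$ fails (S), then some $D$ carries a countable escaping family.

PROOF : (a) Choose $D$ not weakly compact, and a point $\xi\notin X$ in its closure in $Z$. The functions $f-\xi(f)-\varepsilon$, with $f\in X^*$ and $0<\varepsilon\le1$, form an escaping family. If the strong dual is a Banach space, it suffices to use the $f$ in its unit ball, and these are uniformly bounded on $D$.

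(b) Choose one point from each set of a sequence that violates (S). This gives a bounded sequence $(x_k)$ with
$$\bigcap_n\overline{\operatorname{co}}\{x_k:k\ge n\}=\emptyset.\tag{3.1}$$
Let $\xi\in Z$ be its limit along a free ultrafilter. By (3.1), $\xi\notin X$. Put $u_k=x_k-\xi$.

No finite-dimensional subspace $Z_0\subset Z$ contains $u_k$ for a set of indices belonging to the ultrafilter. Otherwise $\xi$ would lie in the finite-dimensional, hence closed, subspace $X\cap(Z_0+\mathbb R\xi)$. Since also $u_k\to0$ along the ultrafilter, we can inductively pass to a subsequence and choose $f_n\in X^*$ such that
$$f_n(u_n)=1,\qquad f_n(u_k)=0\ \ (k<n),\qquad |f_n(u_k)|\le2^{-k}\ \ (k>n).$$
Let $D$ be the closed convex hull of this subsequence, which still satisfies (3.1). Consider the functions $\pm(f_n-\xi(f_n))-1/l$ with $n,l\in\mathbb N$. Any finitely many of them are nonpositive at $x_k$ for large $k$.

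Suppose that all of them are nonpositive at some $x\in D$. Write $x$ as the limit of a net of convex combinations $\sum_kt_k^\nu x_k$. Passing to a subnet, we may assume that $t_k^\nu\to t_k$ for each $k$. Since $f_n(u_k)\to0$ as $k\to\infty$,
$$0=f_n(x-\xi)=t_n+\sum_{k>n}t_kf_n(u_k).$$
Thus $t_n\le\frac12\sup_kt_k$ for all $n$, and so every $t_n$ is zero. Then $x$ belongs to each of the sets in (3.1), a contradiction. ∎

The KKM step in the proof of Theorem 1.1 does not use condition (6). We show first that this step characterizes semireflexivity, with no completeness assumption.

**Theorem 3.1** — A locally convex space $X$ is semireflexive if and only if, for every $D$ and every pseudomonotone $T:D\to X^*$ (with no continuity assumed), there is $x\in D$ such that $\langle T(y),y-x\rangle\ge0$ for all $y\in D$.

PROOF : If $X$ is semireflexive, such a point exists by the KKM argument after Lemma 1.1.

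Let $X$ be nonsemireflexive. By Lemma 3.1, some $D$ carries an escaping family. Choose one of least cardinality, and index it by the corresponding initial ordinal, which is infinite. For $x\in D$, let $j(x)$ be the first index with $g_j(x)>0$, and put $T(x)=f_{j(x)}$.

Suppose that $\langle T(y),y-x\rangle<0$. Then $g_{j(y)}(x)>g_{j(y)}(y)>0$, so $j(x)\le j(y)$. If equality holds, then $T(x)=T(y)$. Otherwise $g_{j(x)}(y)\le0<g_{j(x)}(x)$. In both cases $\langle T(x),y-x\rangle<0$, so $T$ is pseudomonotone.

Given $x\in D$, the minimality of the cardinality provides $z\in D$ with $g_k(z)\le0$ for all $k\le j(x)$. For small $\alpha>0$, the point $y=x+\alpha(z-x)$ satisfies $j(y)=j(x)$ and $\langle T(y),y-x\rangle<0$. ∎

To obtain counterexamples that are monotone and hemicontinuous, we replace the first violated constraint by the increments of a running maximum. Let $J$ be a well-ordered set. For $v\in\ell_\infty(J)$, define
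$$m_j(v)=\max\Big\{0,\sup_{k\le j}v_k\Big\},\qquad w_j(v)=m_j(v)-\max\Big\{0,\sup_{k<j}v_k\Big\}.$$
This is a transfinite form of Skorokhod's reflection map [15]. Part (c) below corresponds to the usual inequality for reflected paths; compare [17].

**Lemma 3.2** — (a) We have $w_j(v)\ge0$, $\sum_{k\le j}w_k(v)=m_j(v)$ and $\sum_jw_j(v)=\max\{0,\sup_jv_j\}$. If $w_j(v)>0$, then $v_j=m_j(v)>0$.

(b) The map $w:\ell_\infty(J)\to\ell_1(J)$ is norm continuous.

(c) $\sum_j(w_j(u)-w_j(v))(u_j-v_j)\ge0$ for all $u,v\in\ell_\infty(J)$.

PROOF : The two sum formulas in (a) follow by transfinite induction, and the other assertions follow from the definition.

Each $w_j$ is continuous, and so is $\sum_jw_j$. For nonnegative vectors, coordinatewise convergence together with convergence of the sums implies convergence in $\ell_1$. This proves (b).

For (c), put $d_j=w_j(u)-w_j(v)$ and $a_j(v)=m_j(v)-v_j\ge0$. By (a), $w_j(v)a_j(v)=0$, and likewise for $u$. Therefore
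$$d_j(u_j-v_j)=d_j\big(m_j(u)-m_j(v)\big)+w_j(u)a_j(v)+w_j(v)a_j(u)\ \ge\ d_j\sum_{k\le j}d_k .$$
The sum of the right side over $j$ equals $\frac12\big(\sum_jd_j\big)^2+\frac12\sum_jd_j^2\ge0$. ∎

**Theorem 3.2** — Suppose that either

(i) $X$ fails (S), or

(ii) $X$ is not semireflexive and its strong dual is a Banach space.

Then there are a set $D$ and a V-hemicontinuous operator $T:X\to X^*$, monotone on $D$, for which (VI) has no solution. In particular, $X$ fails (E).

PROOF : Take $D$ and $g=(g_j)_{j\in J}$ from Lemma 3.1. In case (i), let $J=\mathbb N$ and multiply the $g_j$ by positive constants so that $|g_j|\le1/j$ on $D$. In case (ii), well-order $J$ arbitrarily. In both cases there is a constant $M$ with $|g_j|\le M$ on $D$ for all $j$. Define
$$T(x)=\sum_{j\in J}w_j(g(x))\,f_j.\tag{3.2}$$

In case (ii), $g$ is an affine map from $X$ to $\ell_\infty(J)$, and (3.2) converges absolutely in the strong dual for every $x\in X$. By Lemma 3.2(b), $T$ is continuous on every line.

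In case (i), the open sets $\{x\in D:g_k(x)>\delta\}$, with $k\in\mathbb N$ and $\delta>0$, cover $D$. On such a set, $w_j(g(x))=0$ for $j>\max\{k,1/\delta\}$. So (3.2) is locally a finite sum, and it defines a continuous map from $D$ to the strong dual.

To extend this map to $X$, norm $X_0=\operatorname{span}D$ by the Minkowski functional of the absolutely convex hull of $D$. The inclusion $X_0\to X$ is continuous, so $D$ is closed in $X_0$. By Dugundji's the[5] there is a continuous retraction $R:X_0\to D$. Let $\pi:X\to X_0$ be an algebraic linear projection. Then $T\circ R\circ\pi$ extends $T$ and is continuous on every line.

In both cases, Lemma 3.2(c) shows that $T$ is monotone on $D$. Fix $x\in D$ and write $w_j=w_j(g(x))$. Some $g_j(x)$ is positive, so Lemma 3.2(a) gives
$$\delta:=\sum_jw_jg_j(x)>0.$$
Choose a finite set $F\subset J$ with $M\sum_{j\notin F}w_j<\delta$, and then $y\in D$ with $g_j(y)\le0$ for all $j\in F$. We obtain
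$$\langle T(x),y-x\rangle=\sum_jw_jg_j(y)-\delta<0 .$$
Thus $x$ is not a solution. ∎

**Corollary 3.1** — Suppose that $X$ is quasi-complete, or is metrizable, or has a Banach strong dual. Then $X$ has property (E) if and only if it is semireflexive.

PROOF : By Theorems 1.1 and 3.2, it suffices to show that (S) implies semireflexivity in the first two cases.

Under (S), every element of $X^*$ attains its supremum on every $D$. If $X$ is quasi-complete, then $D$ is complete. By James's theorem [8], a complete bounded convex set on which all continuous linear functionals attain their suprema is weakly compact.

If $X$ is metrizable, then (S) makes it complete, because a common point of the closed convex hulls of the tails of a Cauchy sequence is the limit of that sequence. ∎

By Theorem 2.1, quasi-completeness cannot be weakened to sequential completeness in this corollary.

**Corollary 3.2** — For every infinite cardinal $\kappa$, there is a locally convex space that fails (E), although each of its bounded subsets of cardinality at most $\kappa$ lies in a compact convex set. In particular, (S) does not imply (E).

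PROOF : Let $|I|>\kappa$. Let $X$ consist of the bounded real functions on $I$ whose supports have cardinality at most $\kappa$, with the topology $\sigma(X,\ell_1(I))$. By the Banach–Steinhaus theorem, the bounded subsets of $X$ are the uniformly bounded ones. Hence the strong dual is $\ell_1(I)$.

A bounded set of cardinality at most $\kappa$ lies in a weak\* compact ball of $\ell_\infty(A)$ for some $A$ with $|A|\le\kappa$. This implies (S). On the other hand, the net of indicator functions of finite subsets of $I$ is bounded and has no cluster point in $X$. So $X$ is not semireflexive, and Theorem 3.2(ii) applies. ∎

*Remark* : Take $\kappa=\aleph_0$ in the last proof, well-order $I$, and let $D$ be the set of Corollary 2.1. The topology $\sigma(X,\ell_1(I))$ agrees on $D$ with the product topology. The operator
$$T(x)=-w\big((1-x_i)_{i\in I}\big)\in\ell_1(I)$$
is monotone and V-hemicontinuous. For $x\in D$, the weights $w_i=-T(x)_i$ sum to $1$. If $y$ is the indicator function of their support, Lemma 3.2(a) gives
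$$\langle T(x),y-x\rangle=-\tfrac12\Big(1+\sum_iw_i^2\Big)<-\tfrac12 .$$
Thus Corollary 2.1 becomes false, even for approximate solutions, when "finitely supported" is replaced by "absolutely summable". No condition on the convex set and its topology alone can therefore characterize solvability. We have not obtained an intrinsic characterization of (E) for all locally convex spaces.
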